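# Regularization of the Size of the Hessian at the Solution Makes Newton's Method Globally Convergent on Convex Quartics, but Not on Convex Sextics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the regularized Newton method (RNM), with or without correction, can accept every step, with no trust region or line search. Let $f$ be a convex polynomial of degree at most four that has a minimizer, and let $H_*$ be its possibly singular Hessian there. We prove that RNM with a constant parameter $\lambda>0$ converges from every starting point if $\lambda\ge\|H_*\|$. If $H_*$ is positive definite with condition number $\kappa$, then for $\lambda=2\|H_*\|$ each step multiplies the squared distance to the solution by at most $1-1/(12\kappa)$, whatever the dimension and the cubic and quartic coefficients. Corrections that use no new gradient are allowed if $\lambda$ is enlarged in proportion.

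Counterexamples show the limits of these results. Newton's method can cycle on a strongly convex quartic. On one strongly convex polynomial of degree six, RNM has a divergent orbit for every constant $\lambda$. The same happens on a quartic when the correction that uses a new gradient is added.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and convex, with gradient $g$, Hessian $H$ and nonempty solution set $X$. We write $g_k=g(x_k)$ and $H_k=H(x_k)$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^TAv$ for positive semidefinite $A$.

Since $H_k$ may be singular, RNM obtains its step from

$$(H_k+\lambda_kI)d_k=-g_k.\tag{1.2}$$

Li, Qin and Wang [1], building on Fan and Yuan [2], add two corrections with the same matrix:

$$(H_k+\lambda_kI)s_k=-g_k+\lambda_kd_k,\tag{1.3}$$

$$(H_k+\lambda_kI)\tilde s_k=-g(x_k+s_k).\tag{1.4}$$

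They take $\lambda_k=\mu_k\|g_k\|$ and submit $s_k+\tilde s_k$ to a trust region test. Their experiments use the convex quartic

$$f(x)=\frac12\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+\frac1{12}\sum_{i=1}^{n-1}\alpha_i(x_i-x_{i+1})^4,\qquad \alpha_i\ge0.\tag{1.5}$$

Is a safeguard needed on such a function? If so, which of the three linear systems creates the need?

Global convergence of RNM is usually obtained by forcing $f$ to decrease. In [3] and [4] this is done by shortening the step. Full steps are known to be safe under the following rules, where $D$ is the diameter of the initial level set.

- If $H$ is $L_2$-Lipschitz, one takes $\lambda_k$ of order $(L_2\|g_k\|)^{1/2}$ [5] [6].
- If the third derivative is $L_3$-Lipschitz, as it is for a quartic, one takes $\lambda_k$ of order $L_3^{1/3}\|g_k\|^{2/3}$. The leading term of the iteration bound for accuracy $\varepsilon$ in $f$ is $(L_3D^4/\varepsilon)^{1/3}$ [7].
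- If $f$ is $M$-quasi-self-concordant, $\lambda_k=M\|g_k\|$ gives the bound $O(MD\ln(1/\varepsilon))$ [8].

For convex quartics, Nesterov [9] gives other second-order methods with a global linear rate, governed by the condition number of a positive definite quartic part. The step (1.2) is also the one used in pseudo-transient continuation, whose analysis in [10] starts with a time step small enough to follow the flow.

We show that, on a convex quartic, the Hessian $H_*$ at the solution alone determines a sufficient amount of regularization. RNM converges from every point if $\lambda\ge\|H_*\|$, although $f$ may increase along the way. If $H_*$ is positive definite with condition number $\kappa$ and $\lambda=2\|H_*\|$, then

$$\big\lceil 24\,\kappa\,\ln(\|x_0-x^*\|/\varepsilon)\big\rceil$$

iterations give $\|x_k-x^*\|\le\varepsilon$. In contrast to the bounds above, this one contains no derivative of order three or four and no power of $D$. It improves on them when $\kappa$ is moderate and the quartic part is large and degenerate.

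The first correction can be repeated any fixed number of times. A convex quadratic summand of $f$ can also be left out of the condition on $\lambda$. As a result, on (1.5) both (1.2) and (1.3) converge for every constant $\lambda>0$. With (1.4) added, there is a divergent orbit for every constant $\lambda>0$, already for $n=3$.

The convergence proof borrows two ideas. Bounding the third derivative by means of convexity is due to Nesterov [11] [9]. Testing a scheme against $x_{k+1}-\theta x_k$ is the multiplier technique of Nevanlinna and Odeh [12]. Here the choice $\theta=2/3$ turns the whole quartic contribution into a nonnegative term.

Section 2 gives the algorithm and the convergence theorems. Section 3 contains four counterexamples, and Section 4 lists what remains open.

## 2. The Algorithm and Its Global Convergence

We study the following algorithm, in which no step is rejected.

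**Algorithm 2.1**

Step 1. Choose $x_0\in\mathbb R^n$ and an integer $q\ge1$. Put $k=0$.

Step 2. Choose $\lambda_k>0$. Starting from $t^{(0)}=0$, solve

$$(H_k+\lambda_kI)t^{(j)}=-g_k+\lambda_kt^{(j-1)},\qquad j=1,\dots,q.\tag{2.1}$$

Step 3. Put $t_k=t^{(q)}$ and $x_{k+1}=x_k+t_k$. Increase $k$ by one and return to Step 2.

For $q=1$ the step is $d_k$, and for $q=2$ it is $s_k$. If some $g_k$ vanishes, the sequence is constant from then on. We write $\nu_k=\lambda_k/q$.

**Assumption 2.1.** The function $f$ is a nonconstant convex polynomial of degree at most four, and $X\ne\emptyset$.

A polynomial that is constant on a segment is constant on the line through it. A finite convex function that is constant on a line is constant on each parallel line. Hence $X$ is a translate of a subspace $L$, and $f$ is invariant under translations in $L$.

It follows that $g(x)\in L^\perp$ and $H(x)L=\{0\}$, so all iterates lie in $x_0+L^\perp$. The only minimizer in this affine space is the projection $x^*$ of $x_0$ onto $X$. The matrix $H_*=H(x^*)$ does not depend on $x_0$. Put

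$$\sigma=\min\{v^TH_*v:\ v\in L^\perp,\ \|v\|=1\}\ge0 .$$

The first lemma describes the effect of the corrections.

**Lemma 2.1.** We have $(H_k+\Lambda_k)t_k=-g_k$ for a symmetric matrix $\Lambda_k$ satisfying

$$0\preceq\Lambda_k\preceq\nu_kI,\qquad (\nu_kI-\Lambda_k)^2\preceq\tfrac12\nu_kH_k .$$

*Proof.* Omit the index $k$ and work in an eigenspace of $H$ with eigenvalue $h$. Put $b=1+h/\lambda$ and $S=1+b+\dots+b^{q-1}$. Then (2.1) gives $t=-Sg/(\lambda b^q)$. Since $b^q=1+hS/\lambda$, we may take $\Lambda=\lambda/S$. By convexity of $i\mapsto b^i$,

$$q\le S\le \frac q2(1+b^q)=q+\frac{qhS}{2\lambda}.$$

Multiplying by $\lambda/(qS)$ gives $\Lambda\le\nu\le\Lambda+h/2$. Thus $0\le\nu-\Lambda\le\min\{\nu,h/2\}$. ♢

The second lemma is the main estimate. Its constants do not depend on the third or fourth derivative.

**Lemma 2.2.** Let $p$ be a convex polynomial of degree at most four and let $A=\nabla^2p(0)$. For arbitrary $x,t\in\mathbb R^n$ put $w=t+x/3$ and

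$$J=w^T\big(\nabla p(x)-\nabla p(0)+\nabla^2p(x)t\big).$$

Then

$$J\ge-\frac9{11}\|t\|_A^2,\tag{2.2}$$

$$J\ge\frac12\|w\|_{\nabla^2p(x)}^2+\frac1{36}\|x\|_A^2-\|t\|_A^2.\tag{2.3}$$

*Proof.* Let $T$ and $Q$ be the third and fourth derivatives of $p$ at $0$. Then

$$\nabla p(x)-\nabla p(0)=Ax+\tfrac12T[x,x]+\tfrac16Q[x,x,x],\qquad \nabla^2p(x)=A+T[x]+\tfrac12Q[x,x].$$

Put $a=\|x\|_A/3$, $b=\|w\|_A$ and $h=\|w\|_{\nabla^2p(x)}$. Substituting $t=w-x/3$ gives

$$J=h^2+\tfrac23x^TAw+\tfrac16T[x,x,w].\tag{2.4}$$

By convexity, the two polynomials

$$w^T\nabla^2p(\tau x)w=b^2+\tau T[x,w,w]+\tfrac12\tau^2Q[x,x,w,w],$$

$$x^T\nabla^2p(\tau w)x=9a^2+\tau T[x,x,w]+\tfrac12\tau^2Q[x,x,w,w]$$

are nonnegative for all real $\tau$. They have the same coefficient of $\tau^2$. It is nonnegative, so we write it as $\omega^2$ with $\omega\ge0$. The discriminants give

$$|T[x,w,w]|\le2b\omega,\qquad |T[x,x,w]|\le6a\omega .$$

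At $\tau=1$ the first polynomial gives $h^2\ge(\omega-b)^2$, so $\omega\le h+b$. Also $\frac23x^TAw=a^2+b^2-\|t\|_A^2$. Hence (2.4) yields

$$J+\|t\|_A^2\ge h^2-ah+a^2-ab+b^2 .$$

The right side equals

$$\Big(h-\frac a2\Big)^2+\frac{(5a-6b)^2}{44}+\frac2{11}(a+b)^2 .$$

Since $\|t\|_A\le a+b$, this proves (2.2). The right side also equals

$$\frac{h^2}2+\frac{a^2}4+\frac{(h-a)^2}2+\Big(b-\frac a2\Big)^2,$$

which proves (2.3). ♢

We first treat the method without correction.

**Theorem 2.1.** Let Assumption 2.1 hold and let $q=1$. Then

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Big(5-\frac{54\|H_*\|}{11\lambda_k}\Big)\|t_k\|^2.\tag{2.5}$$

If $\lambda_k\ge\|H_*\|$ for all large $k$ and $\sum_k(1+\lambda_k)^{-2}=\infty$, then $x_k\to x^*$.

*Proof.* Translate so that $x^*=0$, and put $w=t_k+x_k/3$. Expanding the squares gives

$$6w^Tt_k=\|x_{k+1}\|^2-\|x_k\|^2+5\|t_k\|^2.\tag{2.6}$$

Apply Lemma 2.2 with $p=f$. Then $J=-\lambda_kw^Tt_k$, and (2.5) follows from (2.2) and (2.6).

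Under the additional hypotheses, $\|x_k\|$ is eventually nonincreasing and $\sum\|t_k\|^2<\infty$. In particular $H_k$ is bounded, so $\|g_k\|\le C(1+\lambda_k)\|t_k\|$ for some $C$. Therefore $\liminf\|g_k\|=0$, and a subsequence converges to a minimizer in $x_0+L^\perp$. This minimizer is $x^*$. Monotonicity of the distance gives convergence of the whole sequence. ♢

In particular, the single schedule $\lambda_k=\ln(k+2)$ works for every $f$ satisfying Assumption 2.1 and every $x_0$.

The steps in Theorem 2.1 need not decrease $f$. For $f(\xi,\eta)=\xi^4+N(\xi+\eta)^4$ we have $H_*=0$. The step from $(1,-1)$ is independent of $N$ and leaves the line $\xi+\eta=0$. So the next function value is arbitrarily large when $N$ is large.

Next we allow corrections and obtain rates.

**Theorem 2.2.** Let Assumption 2.1 hold and let $q\ge1$. Write $f=f_0+f_1$, where $f_0$ and $f_1$ are convex and $f_0$ has degree at most two. Put $B=\nabla^2f_0$, $A=\nabla^2f_1(x^*)$ and

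$$V_k(x)=\nu_k\|x-x^*\|^2+2\|x-x^*\|_B^2 .$$

Suppose that $\nu_k\ge2\|A\|$ for all $k$. Then

$$V_k(x_{k+1})\le V_k(x_k)-\frac16\|x_k-x^*\|_{H_*}^2-\frac{\nu_k}2\|t_k\|^2.\tag{2.7}$$

(a) If $f_0=0$, then

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\sigma}{6\nu_k}\Big)\|x_k-x^*\|^2,$$

and $x_k\to x^*$ provided that $\sum_k(1+\nu_k)^{-2}=\infty$.

(b) If $\nu_k$ is nonincreasing, and either $\inf\nu_k>0$ or $\sigma>0$, then $x_k\to x^*$. In the case $\sigma>0$,

$$V_{k+1}(x_{k+1})\le\Big(1-\frac{\sigma}{6\nu_k+12\sigma}\Big)V_k(x_k).\tag{2.8}$$

*Proof.* Let $x^*=0$. Omit the index $k$ and write $x_+=x+t$ and $w=t+x/3=x_+-\frac23x$. Since $\nabla f_0(0)+\nabla f_1(0)=0$,

$$w^T(g+Ht)=w^TBx_++J,$$

where $J$ is the quantity of Lemma 2.2 for $p=f_1$. Moreover,

$$6w^TBx_+=3\|w\|_B^2+3\|x_+\|_B^2-\tfrac43\|x\|_B^2 .$$

Combining this with (2.3) and $H_*=A+B$, we get

$$6w^T(g+Ht)\ge3\|w\|_H^2+2\big(\|x_+\|_B^2-\|x\|_B^2\big)+\tfrac16\|x\|_{H_*}^2-6\|t\|_A^2.\tag{2.9}$$

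By Lemma 2.1, $g+Ht=-\nu t+Et$, where $E=\nu I-\Lambda$ and $\|Ew\|^2\le\frac\nu2\|w\|_H^2$. Hence $6w^TEt\le3\|w\|_H^2+\frac32\nu\|t\|^2$. Together with (2.6), this gives

$$6w^T(g+Ht)\le3\|w\|_H^2-\nu\big(\|x_+\|^2-\|x\|^2\big)-\tfrac72\nu\|t\|^2.\tag{2.10}$$

Since $6\|t\|_A^2\le3\nu\|t\|^2$, inequalities (2.9) and (2.10) imply (2.7).

For (a), divide (2.7) by $\nu_k$ and use $\|x_k\|_{H_*}^2\ge\sigma\|x_k\|^2$. Convergence follows as in Theorem 2.1, because $\|g_k\|\le(\|H_k\|+\nu_k)\|t_k\|$.

For (b), we have $V_{k+1}\le V_k$, so (2.7) can be summed. If $\inf\nu_k>0$, the iterates are bounded and $t_k\to0$. Then $g_k\to0$, and every cluster point is $x^*$. If $\sigma>0$, then $\sum\|x_k\|_{H_*}^2<\infty$ gives convergence. Finally, (2.8) follows from $V_k(x_k)\le(\nu_k/\sigma+2)\|x_k\|_{H_*}^2$. ♢

Part (a) with $q=1$ and $\lambda_k=2\|H_*\|$ gives the iteration bound in the introduction. Part (b) applies to the test function of [1].

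**Corollary 2.1.** Let $f$ be given by (1.5), with $n\ge2$. For every $q\ge1$, every $x_0$ and every positive nonincreasing sequence $\lambda_k$, Algorithm 2.1 converges to the vector $x^*$ whose entries all equal the mean of the entries of $x_0$. If $\lambda_0\le4/n^2$, then, independently of the $\alpha_i$,

$$\|x_k-x^*\|^2\le2n^2(17/18)^k\|x_0-x^*\|^2 .$$

*Proof.* Let $f_0$ and $f_1$ be the two sums in (1.5). Then $A=0$, and $B=H_*$ is the Laplacian of a path. Thus $\|B\|\le4$ and $\sigma=4\sin^2(\pi/(2n))\ge4/n^2$, and Theorem 2.2(b) applies. If $\lambda_0\le4/n^2$, the factor in (2.8) is at most $17/18$. It remains to use $V_0(x_0)\le9\|x_0-x^*\|^2$ and $V_k(x_k)\ge2\sigma\|x_k-x^*\|^2$. ♢

The corollary covers the rule $\lambda_k=\min\{\lambda_{k-1},\mu\|g_k\|\}$ for every $\mu>0$.

## 3. Counterexamples

We examine in turn the constant, the need for regularization, the degree, and the second correction.

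By (2.5), a step of RNM does not increase the distance to the solution when $\lambda\ge\frac{54}{55}\|H_*\|$. This constant is exact.

**Theorem 3.1.** For every $c\in(0,54/55)$ there are a convex quartic on $\mathbb R^2$ with a unique minimizer, a parameter $\lambda\ge c\|H_*\|$, and a point from which the RNM step increases the distance to the minimizer.

*Proof.* For $\varepsilon>0$ let

$$F(\xi,\eta)=\tfrac12(18\xi-5\eta)^2+\tfrac\varepsilon2(\xi^2+\eta^2)-144\xi^2\eta-40\xi\eta^2+32\xi^2\eta^2+\beta\xi^3\eta+N(\xi^4+\eta^4).$$

We claim that, for fixed $\varepsilon$ and $\beta$, the Hessian is everywhere positive definite if $N$ is large. Take the second derivative of $F$ in a direction $(a,b)$, and homogenize it to degree two in $(\xi,\eta,\tau)$. The result has the form $P+12N(\xi^2a^2+\eta^2b^2)$, with $P$ independent of $N$.

On the product of the two unit spheres, the coefficient of $N$ vanishes in three cases.

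- If $\xi=\eta=0$, then $P=(18a-5b)^2+\varepsilon$.
- If $\xi=b=0$, then $P=(18\tau-8\eta)^2+\varepsilon\tau^2$.
- If $\eta=a=0$, then $P=(5\tau-8\xi)^2+\varepsilon\tau^2$.

In each case $P>0$, so the claim follows by compactness. The unique minimizer is then $0$.

Take $x=(1,0)$, $d=(-1/3,1)$ and $w=d+x/3=(0,1)$. Direct computation gives

$$\nabla F(x)+\nabla^2F(x)d=\big(3\beta-162+\tfrac23\varepsilon,\ \varepsilon-99\big).$$

Since $d$ and $w$ are independent, there is a positive definite $S$ with $d^TSd=\varepsilon$ and any prescribed value of $d^TSw$. Choose it so that $G=c\nabla^2F(0)+S$ satisfies $d^TGw=99-\varepsilon$. Next choose $\beta$ so that $\nabla F(x)+\nabla^2F(x)d=-Gd$, and then choose $N$.

In coordinates that are orthonormal for $G$, the vector $d$ is the RNM step with $\lambda=1$, and $c\|H_*\|\le1$. By (2.6), the squared distance changes by

$$6d^TGw-5d^TGd=594-605c+O(\varepsilon),$$

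which is positive for small $\varepsilon$. ♢

With too little regularization, convergence itself fails.

**Theorem 3.2.** For every $\lambda\ge0$ there is a strongly convex quartic on which RNM with $\lambda_k\equiv\lambda$ has a nonconstant periodic orbit.

The case $\lambda=0$ is Newton's method. The case $\lambda=1$ shows that, for some absolute $c_0>0$, the condition $\lambda\ge c_0\|H_*\|$ does not ensure convergence. Goujaud, Taylor and Dieuleveut [13] reduced the existence of cycles to a symmetric convex feasibility problem for the heavy-ball method. We use the same strategy.

*Proof.* Index the coordinates of $\mathbb R^N$, $N\ge3$, modulo $N$. Let $e_j$ be the coordinate vectors and $\mathbf 1$ their sum. For $z\in\mathbb R^N$ define

$$F_z(x)=\frac14\sum_i\Big(\sum_jz_{i+j}x_j\Big)^4,\qquad y_i(z)=z_i^2(3z_{i+1}-2z_i),\qquad \Gamma(z)_j=\sum_iy_i(z)z_{i+j}.$$

The function $F_z$ is convex and invariant under cyclic shifts, and

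$$\nabla F_z(e_0)+\nabla^2F_z(e_0)(e_1-e_0)=\Gamma(z).$$

We claim that, for some $N$, the vectors $\Gamma(z)$ and $\pm\mathbf 1$ generate $\mathbb R^N$ as a convex cone. Granting this, write

$$-e_1-\lambda(e_1-e_0)=\beta\mathbf 1+\sum_m\beta_m\Gamma(z^{(m)}),\qquad\beta_m\ge0 .$$

On $f(x)=\frac12\|x\|^2+\beta\mathbf 1^Tx+\sum_m\beta_mF_{z^{(m)}}(x)$, RNM maps $e_0$ to $e_1$. By symmetry it maps each $e_k$ to $e_{k+1}$, as required.

Suppose that the claim fails for every $N$. Separation gives a vector $c=c^{(N)}\ne0$ with $\sum_jc_j=0$ such that

$$P(z):=\sum_iy_i(z)(Cz)_i\ge0\quad\text{for all }z,\qquad\text{where }(Cz)_i=\sum_jc_jz_{i+j}.$$

Put $\theta=2/3$, $v=(1,\theta,\dots,\theta^{N-1})$ and $W=Cv$. Then

$$W_i-\theta W_{i-1}=(1-\theta^N)c_{-i}.\tag{3.1}$$

So $W\ne0$, and we normalize $\max_i|W_i|=1$. Then $|c_j|\le3$. Pass to a subsequence $N\to\infty$ along which $c_0$, $c_1$ and each $W_k$ with fixed $k\ge0$ converge.

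We have $y_i(v)=0$ for $i\le N-2$ and $y_{N-1}(v)=O(\theta^{2N})$. For fixed real $\tau$, uniformly in $0\le k\le N-2$, it follows that

$$0\le P(v+\tau e_k)=3\tau\theta^{2k-2}(W_{k-1}+\tau c_1)-2\tau(\theta^k+\tau)^2(W_k+\tau c_0)+o(1).\tag{3.2}$$

The first term is absent when $k=0$.

For fixed $k$, the coefficient of $\tau$ in the limit of (3.2) must vanish. By induction, $W_k\to0$. If instead $k=k(N)\to\infty$ with $k\le N-2$, every limit point $\bar W$ of $W_k$ satisfies $-2\tau^3(\bar W+\tau\lim c_0)\ge0$ for all $\tau$. Hence $\bar W=0$.

Thus $\max_{0\le k\le N-2}|W_k|\to0$, and $|W_{N-1}|=1$ for large $N$. By (3.1), $c_0=-\theta W_{N-1}+o(1)$. Since $P(e_0)=-2c_0\ge0$, we must have $W_{N-1}=1$. Therefore

$$c_1\to1,\qquad c_0\to-\theta,\qquad \max_{j\ne0,1}|c_j|\to0 .$$

Finally take $z_0=0$, $z_i=\theta^{i-5}$ for $1\le i\le4$, and $z_i=1$ otherwise. Then $y_{-1}=-2$ and $y_0=\dots=y_4=0$, while all other $y_i$ equal $1$. Since $\sum_jc_j=0$,

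$$P(z)=\sum_i(y_i-1)\big(C(z-\mathbf 1)\big)_i\longrightarrow\sum_{i=-1}^4(y_i-1)\Big(z_{i+1}-\theta z_i-\frac13\Big)=\frac{14}3-\frac{81}{16}<0 .$$

This contradiction proves the claim. ♢

The last two examples rest on a standard path-crossing argument.

**Lemma 3.1.** Let $a<b$ and $\Sigma_k=[R_k,\infty)\times[a,b]$. Let $\Phi_k:\Sigma_k\to[R_{k+1},\infty)\times\mathbb R$ be continuous. Suppose that the second component of $\Phi_k$ is less than $a$ on one horizontal side of $\Sigma_k$ and greater than $b$ on the other. Then there is a sequence $p_k\in\Sigma_k$ with $p_{k+1}=\Phi_k(p_k)$ for all $k\ge0$.

*Proof.* If a path in $\Sigma_k$ joins the two horizontal sides, its image has a subpath in $\Sigma_{k+1}$ with the same property. Starting from a vertical segment in $\Sigma_0$, we obtain nested compact parameter intervals. Any common point gives the required sequence. ♢

In polar coordinates on $\mathbb R^2$, let

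$$f=\frac{r^6(5+\cos6\varphi)}{60}-\frac{r^5\sin3\varphi}4+r^4+\frac{r^2}2.\tag{3.3}$$

This is a polynomial of degree six. Up to a linear change of variables, its leading form is one of the extremal convex binary sextics studied by Reznick [14].

**Theorem 3.3.** The function (3.3) is strongly convex, with minimizer $0$ and $H_*=I$. Let $q\ge1$ and

$$\lambda_k=\ell_k+\mu\|g_k\|^\delta,$$

where $\mu\ge0$, $0\le\delta<3/5$, and $\ell_k=O(k+1)$ is a prescribed nonnegative sequence. Then Algorithm 2.1 has an orbit with $\|x_k\|\to\infty$.

This includes Newton's method ($\lambda_k=0$), every constant parameter, the schedule $\ln(k+2)$, and the square-root rule with any constant.

*Proof.* Put $S=\sin3\varphi$ and $C=\cos3\varphi$. In the orthonormal frame $(e_r,e_\varphi)$,

$$H=r^4\begin{pmatrix}2+C^2&-SC\\-SC&S^2\end{pmatrix}+r^3\begin{pmatrix}-5S&-3C\\-3C&S\end{pmatrix}+r^2\begin{pmatrix}12&0\\0&4\end{pmatrix}+I .$$

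For a unit vector $(a,b)$ put $l=Ca-Sb$. The first two matrices contribute

$$r^4(2a^2+l^2)-r^3\big(5a(Sa+Cb)+bl\big)\ge-\Big(\frac{25}8+\frac14\Big)r^2\ge-4r^2 .$$

Hence $H\succeq I$. Also $g(0)=0$ and $H(0)=I$.

Let $u=\varphi\sqrt r$. At iteration $k$, consider the points with $1/10\le u\le1/6$ and $r\ge R_k=1.1^kR_0$. The estimates below hold as $R_0\to\infty$, uniformly in $k$ and in these points.

Since $\|g\|=O(r^5)$ and $\ell_k=O(r)$, Lemma 2.1 gives $\|\Lambda\|=o(r^3)$, where $\Lambda=0$ if $\lambda=0$. Also $S\sim3ur^{-1/2}$ and $C\to1$. Thus, entry by entry,

$$H+\Lambda\sim\begin{pmatrix}3r^4&-3ur^{7/2}\\-3ur^{7/2}&9u^2r^3\end{pmatrix},$$

and the determinant is asymptotic to $18u^2r^7$.

Put $w=x_+-\frac45x$. By Euler's identity, the terms coming from the sextic form cancel in $\frac15Hx-g$. Therefore

$$(H+\Lambda)w=\tfrac15Hx-g+\tfrac15\Lambda x=\tfrac3{20}r^4e_\varphi+o(r^4).$$

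Cramer's rule gives

$$x_+=r\Big(\frac45e_r+\frac1{40u^2}e_\varphi+o(1)\Big).$$

Since $1/(40u^2)\ge0.9$, we have $r_+\ge1.1r$. The new polar angle is

$$\varphi_+=\arctan\frac1{32u^2}+o(1).$$

Its limit is $\arctan(9/8)<\pi/3$ for $u=1/6$, and $\arctan(25/8)>\pi/3$ for $u=1/10$.

The reflection $\varphi\mapsto\pi/3-\varphi$ preserves $f$, so it commutes with the iteration. One step followed by this reflection is the map

$$\Phi_k(r,u)=\big(r_+,\ (\pi/3-\varphi_+)\sqrt{r_+}\big).$$

For large $R_0$ these maps satisfy the hypotheses of Lemma 3.1. This gives an orbit with $\|x_k\|\ge1.1^kR_0$. ♢

We return to (1.5) and add the second correction.

**Theorem 3.4.** Let $f$ be given by (1.5), with $n=3$ and $\alpha_1=\alpha_2=1$. For every constant $\lambda>0$, the iteration $x_{k+1}=x_k+s_k+\tilde s_k$ defined by (1.2)–(1.4) has an unbounded orbit.

*Proof.* Use the variables $(Z,\zeta)=(x_1-x_2,\ x_2-x_3)$, and put $\gamma=\lambda/3$. In these variables the gradient is $(Z+Z^3/3,\ \zeta+\zeta^3/3)$ and the Hessian is $\operatorname{diag}(1+Z^2,1+\zeta^2)$. The matrix $\lambda I$ is replaced throughout (1.2)–(1.4) by

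$$\gamma\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

The iteration commutes with the symmetry $(Z,\zeta)\mapsto(-\zeta,-Z)$.

Put $m=1+2\gamma+\zeta^2$. For a right side $(b_1,b_2)$, each of the three systems has the solution

$$v_1=\frac{b_1-\gamma b_2/m}{Z^2+O(1)},\qquad v_2=\frac{b_2-\gamma v_1}m.\tag{3.4}$$

The right side for $s-d$ is $\gamma(2d_1+d_2,\ d_1+2d_2)$. Let $\rho=46/81$ and $u=-\zeta/(\gamma Z)^{1/3}$. We apply (3.4) as $Z\to+\infty$ in two cases. All estimates are uniform on the compact sets in question.

*Case (1): $\zeta$ lies in a compact set.* Then

$$d=\Big(-\frac Z3,\ \frac{\gamma Z}{3m}\Big)+O(1),\qquad s=\Big(-\frac Z3,\ \frac{2\gamma^2Z}{3m^2}\Big)+O(1).$$

Put $\chi=\frac8{81}(\gamma/m)^7$. The second correction is

$$\tilde s=\Big(\big(\chi-\tfrac8{81}\big)Z+O(1),\ -\tfrac\chi\gamma Z^3+O(Z^2)\Big).$$

After the step and the symmetry, we have

$$Z_+\sim\frac\chi\gamma Z^3,\qquad u_+=U(\zeta)+o(1),\qquad U(\zeta)=(\rho+\chi)\chi^{-1/3}.$$

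Here $\chi<\rho/2$, and $\chi$ decreases to zero as $\zeta$ increases in $[0,\infty)$. So $U$ is strictly increasing and unbounded on that half-line.

*Case (2): $u$ lies in a compact subset of $(0,\infty)$.* Then $m\sim\zeta^2$ and $\gamma Z/\zeta^2=O(|\zeta|)$. Up to errors $o(Z)$ in the first component and $o(|\zeta|)$ in the second,

$$d=\Big(-\frac Z3,\ -\frac\zeta3+\frac{\gamma Z}{3\zeta^2}\Big),\qquad s=\Big(-\frac Z3,\ -\frac\zeta3\Big),\qquad \tilde s=-\frac8{81}\Big(Z,\ \zeta-\frac{\gamma Z}{\zeta^2}\Big).$$

Hence

$$Z_+\sim\rho Z,\qquad u_+=\psi(u)+o(1),\qquad \psi(u)=\rho^{-1/3}\Big(\rho u-\frac8{81u^2}\Big).$$

The map $\psi$ is an increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$, and $\psi(u)<\rho^{2/3}u$. Therefore the sequence $u_0=0$, $u_{i+1}=\psi^{-1}(u_i)$ increases to infinity. Choose $j\ge1$ and $0<a<b$ with

$$u_{j-1}<U(a)<u_j<U(b).$$

For $\zeta\in[a,b]$ and $0\le i<j$, the iterates $\psi^i(U(\zeta))$ lie in a compact subset of $(0,\infty)$. Moreover, $\psi^j(U(a))<0<\psi^j(U(b))$.

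Let $\Phi(Z,\zeta)$ be the result of one step, the symmetry, and $j$ further steps. For $\zeta\in[a,b]$ and large $Z$, Case (1) applies to the first step and Case (2) to the others. So the first component of $\Phi$ is at least a positive multiple of $Z^3$. The second component tends to $+\infty$ for $\zeta=a$ and to $-\infty$ for $\zeta=b$. Lemma 3.1, with $R_k=2^kR_0$ and $R_0$ large, gives an unbounded orbit. ♢

## 4. Concluding Remarks

On convex quartics with a minimizer, regularization of the size of $H_*$ can replace the trust region. For convex polynomials, degree four is the largest for which this holds. On the test function (1.5) with a constant parameter, only the second correction makes a safeguard necessary.

Two questions remain open. First, $54/55$ is the exact constant for monotonicity of the distance, but for convergence we have shown only that the best constant lies in $(0,54/55]$. Second, Corollary 2.1 requires nonincreasing parameters and Theorem 3.4 requires a constant one. Neither decides what happens on (1.5) for arbitrary $\mu>0$ if the rule $\lambda_k=\mu\|g_k\|$ is used without any safeguard.
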